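# A short proof of the uniform bound for the embedding dimension of eigenfunction maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bates and Portegies showed that the number of Laplacian eigenfunctions needed to embed a closed Riemannian manifold is controlled by its dimension, its volume, and lower bounds for its Ricci curvature and injectivity radius. We give a short proof from textbook comparison geometry, Bochner's formula, and the maximum principle. Any two points are separated by a cut-off distance function with bounded Laplacian, and such a function is $C^1$-close to a combination of boundedly many eigenfunctions. Neither harmonic coordinates nor Gaussian heat kernel bounds are needed. The resulting bound is linear in the volume, and for nonnegative Ricci curvature it is optimal up to a dimensional constant. We also specialize it to surfaces immersed in $\mathbb R^3$.

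## 1. Introduction

Throughout, $M=(M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $n\ge2$, with distance $d_M$, Riemannian measure $V$, and Laplacian $\Delta=-\operatorname{div}\operatorname{grad}$. List the eigenvalues of $\Delta$ with multiplicity as $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and let $\{\varphi_j\}_{j\ge0}$ be any corresponding orthonormal basis of real eigenfunctions. The *eigenfunction maps* are

$$
\Phi^d:M\longrightarrow\mathbb R^d,\qquad x\longmapsto(\varphi_1(x),\dots,\varphi_d(x)).
$$

In the terminology of Bates [3], the *maximal embedding dimension* of $M$ is the least $d$ such that $\Phi^d$ is a smooth embedding whichever basis is chosen.

For a single manifold, an embedding exists because combinations of eigenfunctions are dense in $C^\infty(M)$; see Bérard, Besson, and Gallot [4] and Dang and Rivière [9, Appendix C]. The difficulty is to make $d$ uniform. Bates [3, Theorem 2] did so on the class

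$$
\mathcal M:=\{\,(M,g)\mid \dim M=n,\ \ \mathrm{Ric}\ge-(n-1)\kappa_0\,g,\ \ \mathrm{inj}(M)\ge i_0,\ \ V(M)=1\,\},
$$

where $\kappa_0\ge0$ and $i_0>0$. He separates nearby points by applying the local parametrization theorem of Jones, Maggioni, and Schul [13] in the harmonic charts of Anderson and Cheeger [1]. He separates distant points with the Li–Yau heat kernel bound, Croke's volume estimate [8], and spectral estimates from [4].

Portegies [14] obtained the theorem independently. He compares the heat kernel with the Euclidean one by parabolic Schauder theory in harmonic charts. He also makes the harmonic radius estimate quantitative and shows that a weighted eigenfunction map is almost isometric, a refinement we do not address. Both works are surveyed in [15]. The purpose of this note is to prove the uniform bound without constructing any charts.

We recall the standard facts that the proof uses (see, e.g., [2, 6]). Write $r_p=d_M(p,\cdot)$, and let $B(p,r)$ be the geodesic ball.

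*Comparison.* Geodesics of length at most $\mathrm{inj}(M)$ are minimizing, and $r_p$ is smooth with unit gradient where $0<r_p<\mathrm{inj}(M)$. If $\mathrm{Ric}\ge-(n-1)g$, then on this set

$$
-\Delta r_p\le(n-1)\coth r_p. \tag{1}
$$

Under the same hypothesis, $V(B(p,r))$ is at most the volume of an $r$-ball in hyperbolic $n$-space (Bishop's inequality).

*Jacobi fields.* In a parallel orthonormal frame normal to a unit speed geodesic issuing from $p$, the Jacobi equation reads $J''+RJ=0$. Let $J$ be the $(n-1)\times(n-1)$ matrix solution with $J=0$ and $J'=I$ at $p$. Up to distance $\mathrm{inj}(M)$ from $p$, the function $\det J$ is the density of $V$ in polar coordinates about $p$, and $J'J^{-1}$ is the Hessian of $r_p$ in the normal directions. In particular, $J'J^{-1}$ is symmetric and $(\log\det J)'=-\Delta r_p$.

*Heat flow.* For smooth $h$, the function $v=P_th:=\sum_je^{-\lambda_jt}\langle h,\varphi_j\rangle\varphi_j$ is smooth on $[0,\infty)\times M$ and solves $(\partial_t+\Delta)v=0$. The product rule and Bochner's formula give

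$$
(\partial_t+\Delta)v^2=-2|\nabla v|^2,\qquad
(\partial_t+\Delta)|\nabla v|^2\le-2\,\mathrm{Ric}(\nabla v,\nabla v). \tag{2}
$$

We can now state the results. Call $M$ *normalized* if

$$
\mathrm{Ric}\ge-g\qquad\text{and}\qquad\mathrm{inj}(M)\ge4 .
$$

This can always be arranged by scaling. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(M,V)$ and $L^\infty(M)$, and put $\|f\|_{C^1}:=\max\{\|f\|_\infty,\|\nabla f\|_\infty\}$. The first result makes the density of eigenfunctions quantitative.

**Theorem 1.** *There is a constant $C_0=C_0(n)$ with the following property. Let $M$ be normalized, $f\in C^\infty(M)$, $0<t\le1/6$, and $d\ge1$. Then $u:=\sum_{j=0}^de^{-3\lambda_jt}\langle f,\varphi_j\rangle\varphi_j$ satisfies*

$$
\|f-u\|_{C^1}\le4\sqrt t\,\|\Delta f\|_\infty+C_0\,t^{-(n+1)/2}\Big(\frac{V(M)}d\Big)^{1/2}\|f\|_2 . \tag{3}
$$

Applying it to cut-off distance functions gives the main theorem.

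**Theorem 2** (Uniform maximal embedding dimension). *There are positive constants $C=C(n)$ and $c=c(n)$ with the following property. Suppose $\mathrm{Ric}\ge-\rho^{-2}g$ and $\mathrm{inj}(M)\ge4\rho$ for some $\rho>0$. Then, for every eigenfunction basis and every integer $d\ge C\rho^{-n}V(M)$, the map $\Phi^d$ is a smooth embedding, and*

$$
|\Phi^d(x)-\Phi^d(y)|\ge c\,\rho^{-n/2}\min\{d_M(x,y)/\rho,\,1\}\qquad(\forall\,x,y\in M). \tag{4}
$$

*In particular, $\Phi^d$ is a smooth embedding for all $M\in\mathcal M$ once*

$$
d\ge C\max\big\{4/i_0,\ \sqrt{(n-1)\kappa_0}\,\big\}^{n}.
$$

The last assertion gives Theorem 2 of [3], and hence also the local Theorem 1 of that paper. The result on surfaces [3, Theorem 3] takes the following form.

**Theorem 3** (Surfaces). *There is an absolute constant $C'$ with the following property. Let $\kappa_0,H_0,A>0$, and let $M$ be a closed, connected surface isometrically immersed in $\mathbb R^3$, with Gaussian curvature $|K|\le\kappa_0$, mean curvature $|H|\le H_0$, and area at most $A$. Then $\Phi^d$ is a smooth embedding for every basis and every $d\ge C'(H_0^2+\kappa_0)A$.*

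### 1.1. Origins of the method

The individual tools are known, although we prove each of the lemmas below.

- Portegies [14, §1.2] already suggested bounding $d$ by quantifying the density argument. Embedding by cut-off distance functions goes back to Gromov [11], and smoothing distance functions by heat flow is used by Colding and Naber [7].
- Lemma 1 and its proof are due to Anderson and Cheeger [1]. It is the elementary first step toward their harmonic radius estimate, and toward the recent extension by Honda and Zhang [12].
- Lemma 2 is a special case of Croke's estimate [8]. Our proof borrows the Jacobi field formula and the convexity step from the Berger–Kazdan argument [5].
- Lemma 3(a) is a Bernstein-type gradient estimate (cf. [2, §4.7]). Lemma 3(b) is the familiar ultracontractive bound, and its use for counting eigenvalues is standard (cf. [10]).

What we add is the observation that (3) requires only bounds for $\Delta f$ and $\|f\|_2$. Lemma 1 therefore supplies all the regularity that is needed, and the harmonic radius estimate and the analysis in charts can be dropped. Nearby points, distant points, and tangent vectors are all handled by the single inequality (4).

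### 1.2. Example: the stretched torus

When $\mathrm{Ric}\ge0$, Theorem 2 asks for $4^nC\,V(M)/\mathrm{inj}(M)^n$ eigenfunctions. An example from [3, §1.2] shows that only the constant can be improved. Let $T=(\mathbb R/a\mathbb Z)^{n-1}\times\mathbb R/b\mathbb Z$ with $0<a<b$. There are $2\lceil b/a\rceil-2$ eigenvalues in $(0,4\pi^2/a^2)$, counted with multiplicity, and their eigenfunctions depend only on the last coordinate. An embedding thus requires

$$
d\ge2\lceil b/a\rceil-1\ge b/a=2^{-n}\,V(T)/\mathrm{inj}(T)^n .
$$

## 2. Proof of Theorem 1

In this section $M$ is normalized. Since $n\ge2$, the comparison results above apply.

### 2.1. Distance functions and small balls

**Lemma 1.** *If $1/2\le r_p(x)\le3$, then $|\Delta r_p(x)|\le3n$.*

*Proof.* Extend the minimizing geodesic from $p$ to $x$ until it has length $4$, and call its endpoint $q$. It is still minimizing, so $r_p+r_q\ge4$ on $M$, with equality at $x$. Both $r_p(x)$ and $r_q(x)$ lie in $[1/2,7/2]$, so both functions are smooth near $x$. As $x$ is a minimum of their sum,

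$$
(-\Delta r_p)(x)+(-\Delta r_q)(x)\ge0 .
$$

By (1), each summand is at most $(n-1)\coth(1/2)\le3n$. Hence each is at least $-3n$. ∎

The next lemma could be quoted from [8], but it also follows quickly from Lemma 1.

**Lemma 2.** *There is $c_0=c_0(n)>0$ such that $V(B(x,r))\ge c_0r^n$ for all $x\in M$ and $0<r\le1$.*

*Proof.* Let $\gamma$ be a unit speed geodesic with $\gamma(0)=x$. Let $J$ be the Jacobi matrix along $\gamma$ with $J(-1)=0$ and $J'(-1)=I$. By Lemma 1 with $p=\gamma(-1)$, the function $\ell:=\log\det J$ satisfies $|\ell'|\le3n$ on $[0,1]$. For $r\in[0,1]$ put

$$
Y(r):=J(r)\Big(\int_0^r(J^{\mathsf T}J)^{-1}\,ds\Big)J(0)^{\mathsf T}.
$$

Differentiating twice and using the symmetry of $J'J^{-1}$ gives $Y''+RY=0$, $Y(0)=0$, and $Y'(0)=I$. Thus $\det Y$ is the density of $V$ in polar coordinates about $x$. Since $\log\det$ is concave on positive definite matrices, Jensen's inequality yields

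$$
\log\frac{\det Y(r)}{r^{n-1}}\ge\frac1r\int_0^r\big(\ell(r)+\ell(0)-2\ell(s)\big)\,ds\ge-3nr\ge-3n .
$$

Integrating in polar coordinates proves the lemma, with $c_0$ equal to $e^{-3n}$ times the volume of the Euclidean unit ball. ∎

### 2.2. Two estimates for the heat flow

**Lemma 3.** *There is $C_1=C_1(n)$ such that, for all $h\in C^\infty(M)$ and $0<t\le1/2$,*

$$
\text{(a)}\quad\|P_th\|_{C^1}\le t^{-1/2}\|h\|_\infty,
\qquad\qquad
\text{(b)}\quad\|P_th\|_\infty\le C_1t^{-n/4}\|h\|_2 .
$$

*Proof.* Put $v=P_th$. By (2) and $\mathrm{Ric}\ge-g$,

$$
(\partial_t+\Delta)\big(t|\nabla v|^2+v^2\big)\le(2t-1)|\nabla v|^2\le0\qquad(0\le t\le1/2).
$$

The maximum principle gives $t|\nabla v|^2+v^2\le\|h\|_\infty^2$, which proves (a).

It also shows that $S:=\sup_{0<t\le1/2}t^{n/4}\|P_th\|_\infty$ is finite. Applying (a) to $P_{t/2}h$ for time $t/2$, we get

$$
\|\nabla P_th\|_\infty\le(t/2)^{-(n+2)/4}S .
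$$

Fix $x\in M$, and let $r=\delta\sqrt t$ with $\delta=2^{-(n+6)/4}$. Since $\|P_th\|_2\le\|h\|_2$, Lemma 2 shows that $|P_th|\le(c_0r^n)^{-1/2}\|h\|_2$ at some point of $B(x,r)$. Therefore

$$
t^{n/4}|P_th(x)|\le t^{n/4}\Big((c_0r^n)^{-1/2}\|h\|_2+r\|\nabla P_th\|_\infty\Big)\le(c_0\delta^n)^{-1/2}\|h\|_2+\frac S2 .
$$

Taking the supremum over $x$ and $t$ proves (b) with $C_1=2(c_0\delta^n)^{-1/2}$. ∎

### 2.3. Truncating the eigenfunction expansion

*Proof of Theorem 1.* We first bound $\lambda_d$ from below. Fix $x\in M$ and let $h=\sum_{j=1}^de^{-\lambda_jt}\varphi_j(x)\varphi_j$. Then $\|h\|_2^2=P_th(x)\le C_1t^{-n/4}\|h\|_2$ by Lemma 3(b), so

$$
\sum_{j=1}^de^{-2\lambda_jt}\varphi_j(x)^2=\|h\|_2^2\le C_1^2\,t^{-n/2}.
$$

Integration in $x$ gives

$$
d\,e^{-2\lambda_dt}\le C_1^2\,t^{-n/2}\,V(M). \tag{5}
$$

Now put $w=f-\sum_{j=0}^d\langle f,\varphi_j\rangle\varphi_j$, so that

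$$
f-u=(f-P_{3t}f)+P_{3t}w .
$$

Since $f-P_{3t}f=\int_0^{3t}P_s\Delta f\,ds$, Lemma 3(a) gives

$$
\|f-P_{3t}f\|_{C^1}\le\|\Delta f\|_\infty\int_0^{3t}s^{-1/2}\,ds\le4\sqrt t\,\|\Delta f\|_\infty .
$$

For the other term, we use Lemma 3(a), then Lemma 3(b), then the fact that $w$ involves only eigenvalues $\ge\lambda_d$:

$$
\|P_{3t}w\|_{C^1}\le t^{-1/2}\|P_{2t}w\|_\infty\le C_1t^{-(n+2)/4}\|P_tw\|_2\le C_1t^{-(n+2)/4}e^{-\lambda_dt}\|f\|_2 .
$$

Together with (5), this proves (3) with $C_0=C_1^2$. ∎

## 3. Proof of Theorem 2

Replacing $g$ by $\rho^{-2}g$ makes $M$ normalized. It multiplies distances by $\rho^{-1}$, the volume by $\rho^{-n}$, and the orthonormal eigenfunctions by $\rho^{n/2}$. We may therefore assume $\rho=1$.

### 3.1. Cut-off distance functions

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,3]$ with

$$
\chi=3\ \text{ on }(-\infty,1/2],\qquad\chi(s)=3-s\ \text{ on }[1,2],\qquad\chi=0\ \text{ on }[3,\infty).
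$$

For $p\in M$ put $f_p:=\chi\circ r_p$, which is smooth because $\mathrm{inj}(M)\ge4$. Its Laplacian equals $\chi'(r_p)\Delta r_p-\chi''(r_p)$ where $1/2\le r_p\le3$, and vanishes elsewhere. Also $\|f_p\|_2^2\le9\,V(B(p,3))$. By Lemma 1 and Bishop's inequality, there is $C_2=C_2(n)\ge1$ such that

$$
\|\Delta f_p\|_\infty\le C_2,\qquad\|f_p\|_2\le C_2\qquad(\forall\,p\in M).
$$

Set

$$
t:=(32C_2)^{-2},\qquad C:=(8C_0C_2)^2\,t^{-(n+1)},
$$

and let $d\ge C\,V(M)$. For $f=f_p$, each term on the right of (3) is then at most $1/8$. So for every $p$, Theorem 1 and Bessel's inequality provide $u_p=\sum_{j=0}^da_j\varphi_j$ with

$$
\|f_p-u_p\|_{C^1}\le\frac14,\qquad\sum_{j=0}^da_j^2\le C_2^2 . \tag{6}
$$

### 3.2. Separating points

*Proof of Theorem 2.* Let $x\ne y$ and $L=d_M(x,y)$. Take a unit speed geodesic $\gamma:\mathbb R\to M$ with $\gamma(0)=x$ and $\gamma(L)=y$, and put $p=\gamma(-1)$. Then $r_p(x)=1$. If $L\le3$, then $\gamma|_{[-1,L]}$ is minimizing, so $r_p(y)=1+L$. If $L>3$, then $r_p(y)\ge L-1>2$. In both cases

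$$
f_p(x)-f_p(y)\ge\min\{L,1\}.
$$

By (6), the values of $f_p-u_p$ at $x$ and $y$ differ by at most $\min\{L/4,1/2\}\le\frac12\min\{L,1\}$. Since $\varphi_0$ is constant, the Cauchy–Schwarz inequality gives

$$
\frac12\min\{L,1\}\le u_p(x)-u_p(y)=\sum_{j=1}^da_j\big(\varphi_j(x)-\varphi_j(y)\big)\le C_2\,|\Phi^d(x)-\Phi^d(y)| .
$$

This is (4) with $c=1/(2C_2)$.

In particular, $\Phi^d$ is injective. For a unit vector $\xi\in T_xM$, take $y=\exp_x(s\xi)$ in (4), divide by $s$, and let $s\to0^+$. This gives $|D\Phi^d_x(\xi)|\ge c$. Thus $\Phi^d$ is an injective immersion of a compact manifold, hence a smooth embedding.

The assertion about $\mathcal M$ is the case $\rho^{-1}=\max\{4/i_0,\sqrt{(n-1)\kappa_0}\}$, $V(M)=1$. ∎

**Remark.** No limiting argument over manifolds is involved. Once $\chi$ is fixed, the formulas for $c_0$, $C_1$, $C_0$, and $t$ determine $C(n)$ and $c(n)$ explicitly. We have not tried to optimize them.

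## 4. Proof of Theorem 3

We use two classical results (see, e.g., [6, 16]).

- *Klingenberg's lemma.* If a closed manifold has sectional curvature at most $k^2$, where $k>0$, then either $\mathrm{inj}(M)\ge\pi/k$ or there is a closed geodesic of length $2\,\mathrm{inj}(M)$.
- *Fenchel's theorem.* A smooth regular closed curve in $\mathbb R^3$ has total curvature at least $2\pi$.

Put $k=(4H_0^2+2\kappa_0)^{1/2}$. The principal curvatures of the immersion satisfy $k_1^2+k_2^2=4H^2-2K\le k^2$. The image in $\mathbb R^3$ of a geodesic therefore has curvature at most $k$. By Fenchel's theorem, every closed geodesic has length at least $2\pi/k$.

Since $|K|\le k^2$, Klingenberg's lemma gives $\mathrm{inj}(M)\ge\pi/k$, and also $\mathrm{Ric}=Kg\ge-k^2g$. Theorem 2 applies with $\rho=1/(2k)$, and shows that $\Phi^d$ is a smooth embedding whenever $d\ge4C(2)k^2A$. We may thus take $C'=16\,C(2)$. ∎
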